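# A Short Proof of Finite-Time Safe Expansion with Additive Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

SafeCtrlBO tunes controllers by querying the most uncertain point on the boundary of a certified safe set. Its main theorem states that expansion to accuracy $\epsilon$ finishes within $C(\beta\sqrt d/\epsilon)^d$ rounds. We give a self-contained proof that estimates one determinant in two ways: query by query, and term by term in the Taylor series of the kernel. The argument covers all interaction orders and every realization of the noise. It gives the stated budget in every dimension for the noise-free model, which is the case the original proof treats, and for $d\ge3$ with any noise parameter. The theorem cannot hold exactly as printed. We show that the budget can fail for $d\le2$ with a positive noise parameter, and that the safe set can later shrink unless earlier lower bounds are retained.

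## 1 Introduction

When a controller is tuned on hardware, every trial costs time and an unsafe trial may damage the plant. Stagewise safe Bayesian optimization (BO) first enlarges a set of parameters certified to be safe and then optimizes inside it. The user therefore needs to know how long the first stage must run.

For SafeCtrlBO, this is the subject of Theorem 5.1 of *Safe Bayesian Optimization for Complex Control Systems via Additive Gaussian Processes*. We call its review version *the source*. The proof there sets the noise to zero and counts the cells of a grid, but does not show that the algorithm visits them. The revised version (Wang et al., 2024) assumes that it does. We need no such assumption.

**Related work.** Sui et al. (2015; 2018) introduced SafeOpt and StageOpt, both of which retain earlier confidence bounds. The closest analysis to ours is that of Prajapat et al. (2024). Their Theorem 1 bounds the number of uncertain queries under a growth assumption on the information gain. Their Theorem 2 uses connectedness to show that accuracy on the boundary suffices, an idea we reuse in Theorem 5.1(iii).

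To obtain the budget of SafeCtrlBO along that route, one must also bound the information gain. Such bounds have been derived from operator spectra (Srinivas et al., 2010; Kandasamy et al., 2015; Vakili et al., 2021). Janz et al. (2026) obtain sharp rates by splitting the kernel into a low-rank part and a remainder, bounding the effective dimension, optimizing the rank, and integrating over the regularizer. Sharp rates are unnecessary here, and one rank-one determinant inequality replaces these four steps.

The individual ingredients are known. The query-by-query factorization appears in Srinivas et al. (2010), and counting large variances is an elliptical potential count argument (see Flynn & Reeb, 2024, Lemma D.9). Iwazaki (2025) treats noise-free observations with an auxiliary regularizer. The Taylor features are classical (see Cotter et al., 2011). Our term-by-term estimate is a form of Hadamard's inequality, which Hu & Simchi-Levi (2026) use to bound the information gain of a specially constructed kernel. Seeger et al. (2008) give an eigenvalue analogue for random designs.

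**Our contributions.** 1) We combine these ingredients into a proof of the expansion theorem from two short lemmas, with no spectral theory, truncation, covering hypothesis or Lipschitz constant. 2) We show by counterexamples that the qualifications in our statement cannot be dropped. 3) We derive a corrected form of the companion theorem on the maximization stage.

## 2 Problem Statement

Let $\mathcal A\subset\mathbb R^d$ be a compact set of controller parameters. The unknown functions are the performance $f=g_1$ and further safety functions $g_2,\dots,g_m$. A parameter $x$ is *safe* if $g_i(x)\ge h_i$ for all $i$. Starting from a safe parameter $a_0$, round $t\ge1$ chooses $a_t$ using measurements at $a_0,\dots,a_{t-1}$.

As in the source, each $g_i$ lies in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$, with $\|g_i\|^2\le B$ for some $B>0$. The noise is conditionally $R$-sub-Gaussian.

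## 3 Safe Bayesian Optimization

Let $\lambda\ge0$ be the noise parameter of the Gaussian process (GP), written $\sigma_\omega^2$ in the source. Put $k_x=k(x,\cdot)$. The posterior variance satisfies

$$
\sigma_{t-1}^2(x)=\min_{w\in\mathbb R^t}\Big\{\Big\|k_x-\sum_{s=0}^{t-1}w_sk_{a_s}\Big\|^2+\lambda|w|^2\Big\}. \tag{1}
$$

Indeed, the expression in braces is $k(x,x)-2w^\top\mathbf k+w^\top(K+\lambda I)w$, where $K$ is the Gram matrix and $\mathbf k=(k(x,a_s))_s$. It is minimized by $w=(K+\lambda I)^{-1}\mathbf k$, which gives the usual formula. For $\lambda=0$ we use the pseudoinverse. The posterior mean $\mu^i_{t-1}(x)$ applies these weights to the measurements of $g_i$. By (1), removing data or increasing $\lambda$ can only increase the variance.

For $\lambda>0$, let $\gamma_n$ be the maximum of $\frac12\ln\det(I+K/\lambda)$ over $n$-tuples in $\mathcal A$, with $\gamma_0=0$, and set

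$$
\beta_t=B+R\sqrt{2\big(\gamma_{t-1}+1+\ln(1/\delta)\big)}.
$$

The *noise-free model* has $\lambda=R=0$ and $\beta_t=B$. In both cases $\beta_t$ is nondecreasing.

The source assumes a GP confidence level of $1-\delta$. That is, the event

$$
E=\big\{\,|g_i(x)-\mu^i_{t-1}(x)|\le\beta_t\sigma_{t-1}(x)\ \text{ for all } i,t,x\,\big\}
$$

has probability at least $1-\delta$. See Abbasi-Yadkori (2012) for the calibration of such intervals. Our proof of the expansion budget does not use this hypothesis.

## 4 SafeCtrlBO

### 4.1 Additive Gaussian Kernels

We allow every additive kernel (Duvenaud et al., 2011) of the form

$$
k=\sum_{\emptyset\ne J\subseteq\{1,\dots,d\}}\alpha_J\prod_{j\in J}z_j,\qquad z_j(x,y)=s_j^2\exp\Big(-\frac{(x_j-y_j)^2}{2\ell_j^2}\Big),
$$

where $s_j,\ell_j>0$ and the weights $\alpha_J\ge0$ are not all zero. The diagonal $\kappa=k(x,x)$ is a positive constant. For $p>0$ and $\rho_j=\max_{x\in\mathcal A}|x_j|/\ell_j$, define

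$$
M_p=\sum_J\alpha_J^p\prod_{j\in J}\ \sum_{r\ge0}\Big(\frac{s_j^2\rho_j^{2r}}{r!}\Big)^p,\qquad C_0=(6M_{1/3})^{3/2}.
$$

These constants are finite by the ratio test.

### 4.2 Acquisition Functions

We consider two conventions for the lower confidence bounds:

$$
\text{current: }\ l^i_t=\mu^i_{t-1}-\beta_t\sigma_{t-1},\qquad\quad
\text{retained: }\ l^i_t=\max_{1\le s\le t}\big(\mu^i_{s-1}-\beta_s\sigma_{s-1}\big).
$$

The source prints the first, while SafeOpt and StageOpt use the second. In either case, put

$$
\mathcal S_t=\{x\in\mathcal A: l^i_t(x)\ge h_i\text{ for all }i\},\qquad
\mathcal B_t=\{x\in\mathcal S_t: l^i_t(x)=h_i\text{ for some }i\}.
$$

In the expansion stage, $t\le T_0$, the query $a_t$ maximizes $\sigma_{t-1}$ over $\mathcal B_t$. If $\mathcal B_t$ is empty, it is any point of $\mathcal S_t\cup\{a_0\}$. In the maximization stage, $t>T_0$, it maximizes $u_t=\mu^1_{t-1}+\beta_t\sigma_{t-1}$ over $\mathcal S_t$.

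## 5 Theoretical Results

The source defines the reachable region as the safe set obtained when all boundary widths are at most $\epsilon$. We give that time its own symbol.

**Definition 5.1.** Round $t$ is *$\epsilon$-accurate* if $2\beta_t\sigma_{t-1}(x)\le\epsilon$ for all $x\in\mathcal B_t$. Let $\tau$ be the first such round under the expansion rule. The *$\epsilon$-reachable safe region* is $\mathcal R_\epsilon=\mathcal S_\tau$.

**Theorem 5.1.** *Suppose that $d\ge3$ or that the model is noise-free. Let*

$$
C=C_0\,(\lambda+\kappa)\,\kappa^{-3/2}\,(4\kappa/d)^{d/2}.
$$

*For every $\epsilon>0$ there is a smallest positive integer $t^*$ satisfying*

$$
t^*\ge C\Big(\frac{\beta_{t^*}\sqrt d}{\epsilon}\Big)^d. \tag{2}
$$

*With $T_0=t^*$, the following hold.*

1. *(i) Under either convention, $\tau\le t^*$ for every realization of the noise.*
2. *(ii) With retained bounds, $\mathcal R_\epsilon\subseteq\mathcal S_t$ for all $t\ge t^*$, again for every realization.*
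3. *(iii) On $E$, under either convention, every point of $\mathcal R_\epsilon$ is safe. Moreover, $\mathcal R_\epsilon$ contains every connected subset of $\{x: g_i(x)>h_i+\epsilon\text{ for all }i\}$ that it meets.*

Parts (i) and (ii) give the conclusion of the source, with probability one in place of $1-\delta$. Part (iii) is a supplement relating $\mathcal R_\epsilon$ to the true constraints. The proof is in Appendices A.1 and A.2.

The next result, proved in Appendix B, explains the form of the statement.

**Proposition 5.1.** *Let $C>0$ in (2) be any constant independent of $\epsilon$ and of the thresholds.*

- *(a) For each $d\in\{1,2\}$ there is an instance with $\lambda>0$ in which $\tau>t^*$ and $\mathcal R_\epsilon\not\subseteq\mathcal S_{t^*}$ for all small $\epsilon$, under either convention.*
- *(b) With current bounds, the inclusion in (ii) can fail, even in the noise-free model.*
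- *(c) Round $t^*$ itself need not be $\epsilon$-accurate, so $\tau$ and $t^*$ must be distinguished.*

For the second stage, let $a^*$ maximize $f$ over $\mathcal R_\epsilon$, assumed nonempty. Among the first $T$ queries of that stage, let $a_{\rm opt}$ be one with the smallest $\sigma_{t-1}(a_t)$.

**Theorem 5.2.** *Use retained bounds, and let $\tau\le T_0$, $\lambda>0$ and $c=\kappa/\ln(1+\kappa/\lambda)$. On $E$,*

$$
f(a^*)-f(a_{\rm opt})\le2\beta_{T_0+T}\sqrt{2c\gamma_T/T}. \tag{3}
$$

*In particular, the left side is at most $\zeta>0$ whenever $C_\gamma d\ln T\ge\max(1,2c)\,\gamma_{T_0+T}$ and*

$$
\frac{C_\gamma d\ln T}{T}\Big[B+R\sqrt{2\big(C_\gamma d\ln T+1+\ln(1/\delta)\big)}\Big]^2\le\frac{\zeta^2}{4}. \tag{4}
$$

Inequality (4) is the condition in Theorem 5.2 of the source. It needs an accompanying requirement, since on its own it holds at $T=1$ for every $\zeta$. Our $C_\gamma$ may depend on the horizon, and we do not claim (4) suffices with a horizon-independent constant. The proof is in Appendix A.3.

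## 6 Conclusion

The expansion guarantee follows from one count: any sequence contains fewer than $C_0(\lambda\eta^{-3}+\eta^{-1})$ queries whose posterior standard deviation exceeds $\eta$. The exponents $3$ and $1$ account for the two cases of Theorem 5.1.

A limitation is that the constants are conservative and, for the full additive kernel, can grow exponentially with $d$. The result does not justify the very short expansion stages used on hardware.

## A Detailed Proofs

### A.1 Proofs for the Properties of Additive Gaussian Kernels

**Lemma A.1.** *Let $K$ be the Gram matrix of any $n$ points of $\mathcal A$. For $\nu>0$ and $0<p\le1$,*

$$
\ln\det(I+K/\nu)\le\frac{M_p}{p}\Big(\frac n\nu\Big)^p.
$$

*Proof.* The exponential series gives

$$
e^{-(u-v)^2/2}=\sum_{r\ge0}\frac{e^{-u^2/2}u^r}{\sqrt{r!}}\cdot\frac{e^{-v^2/2}v^r}{\sqrt{r!}}.
$$

Substitute this into each $z_j$ and multiply out. We get an absolutely convergent expansion $k(x,y)=\sum_q\phi_q(x)\phi_q(y)$ in which the numbers $c_q=\sup_{\mathcal A}\phi_q^2$ satisfy $\sum_qc_q^p\le M_p$. Thus $K=\sum_qv_qv_q^\top$ with $|v_q|^2\le nc_q$.

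Adding $vv^\top/\nu$ to a matrix $P\succeq I$ multiplies its determinant by $1+v^\top P^{-1}v/\nu\le1+|v|^2/\nu$. Starting from $I$, add the terms one at a time and pass to the limit:

$$
\ln\det(I+K/\nu)\le\sum_q\ln(1+nc_q/\nu)\le\frac1p\sum_q(nc_q/\nu)^p.
$$

The last step uses $(1+u)^p\le1+u^p\le e^{u^p}$ for $u\ge0$. ∎

**Lemma A.2.** *For any query sequence and any $\eta>0$, fewer than $C_0(\lambda\eta^{-3}+\eta^{-1})$ rounds satisfy $\sigma_{t-1}(a_t)>\eta$.*

*Proof.* Take any $n\ge1$ such queries $b_1,\dots,b_n$, in chronological order. Let $K$ be their Gram matrix and put $\nu=\lambda+\eta^2$. The determinant of $K+\nu I$ is the product of its successive Schur complements. The $j$th of these equals $\nu$ plus the posterior variance at $b_j$ given only $b_1,\dots,b_{j-1}$, with noise parameter $\nu$.

That variance uses a subset of the algorithm's data and a larger noise parameter, so by (1) it exceeds $\eta^2$. Using $\ln(1+u)\ge u/2$ on $[0,1]$ and Lemma A.1,

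$$
\frac{n\eta^2}{2\nu}\le n\ln\Big(1+\frac{\eta^2}{\nu}\Big)<\ln\det(I+K/\nu)\le3M_{1/3}\Big(\frac n\nu\Big)^{1/3}.
$$

Rearranging gives $n<C_0\,\nu/\eta^3$. ∎

### A.2 Proof of Theorem 5.1

*Existence of $t^*$.* In the noise-free model $\beta_t$ is constant. Otherwise, Lemma A.1 with $p=1/d$ gives $\gamma_t=O(t^{1/d})$, so $\beta_t^d=O(\sqrt t)$. In both cases (2) holds for all large integers.

*(i)* Put $\eta=\epsilon/(2\beta_{t^*})$, and suppose that no round $t\le t^*$ is $\epsilon$-accurate. In each of these rounds $\mathcal B_t$ is nonempty and

$$
\sqrt\kappa\ \ge\ \sigma_{t-1}(a_t)=\max_{x\in\mathcal B_t}\sigma_{t-1}(x)>\frac{\epsilon}{2\beta_t}\ \ge\ \eta.
$$

In particular $\sqrt\kappa/\eta>1$. Since $d\ge3$ or $\lambda=0$, Lemma A.2 gives

$$
t^*<C_0(\lambda\eta^{-3}+\eta^{-1})\le C_0\frac{\lambda+\kappa}{\kappa^{3/2}}\Big(\frac{\sqrt\kappa}{\eta}\Big)^d=C\Big(\frac{\beta_{t^*}\sqrt d}{\epsilon}\Big)^d\le t^*,
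$$

a contradiction.

*(ii)* Retained bounds are nondecreasing in $t$. Hence $\mathcal S_\tau\subseteq\mathcal S_t$ for $t\ge t^*\ge\tau$.

*(iii)* On $E$ we have $l^i_\tau\le g_i$, so the points of $\mathcal S_\tau$ are safe. Let $Z$ be a connected set meeting both $\mathcal S_\tau$ and its complement. The continuous function $\min_i(l^i_\tau-h_i)$ then vanishes at some $x\in Z$. This point lies in $\mathcal B_\tau$, so for some $i$,

$$
g_i(x)\le l^i_\tau(x)+2\beta_\tau\sigma_{\tau-1}(x)\le h_i+\epsilon.
$$

Thus $Z$ is not contained in $\{x:g_i(x)>h_i+\epsilon\text{ for all }i\}$. ∎

**Remark (all dimensions).** The same argument shows, for every $d$ and $\lambda$, that $\tau\le t$ whenever $t\ge C_0\big(\lambda(2\beta_t/\epsilon)^3+2\beta_t/\epsilon\big)$. Such a $t$ exists by Lemma A.1 with $p=1/3$. This is a valid replacement for (2) when $d\le2$, and its exponent does not grow with $d$.

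**Remark (the source's constant).** The explicit count in the source's appendix can also be recovered in the setting used there: $\lambda=0$, $k=\sum_jz_j$ and $s_j=\sigma_f$. Put $\eta=\epsilon/(2B)$. Split a box containing $\mathcal A$, with sides $L_j>0$, into $N=\prod_j\lceil\sigma_f\sqrt d\,L_j/(\ell_j\eta)\rceil$ cells with sides at most $\ell_j\eta/(\sigma_f\sqrt d)$. Within a cell,

$$
\|k_x-k_y\|^2\le\sigma_f^2\sum_j(x_j-y_j)^2/\ell_j^2\le\eta^2.
$$

By (1), each round before $\tau$ queries a previously unvisited cell. Since $a_0$ occupies one cell, $\tau\le N$.

### A.3 Proof of Theorem 5.2

This is the standard upper confidence bound argument of Srinivas et al. (2010). For $t>T_0$ we have $a^*\in\mathcal S_t$. Hence, on $E$,

$$
f(a^*)\le u_t(a^*)\le u_t(a_t)\le f(a_t)+2\beta_t\sigma_{t-1}(a_t).
$$

Let $\eta$ be the smallest value of $\sigma_{t-1}(a_t)$ in the first $T$ rounds of the stage. The Schur factorization in Lemma A.2, applied to these queries with $\nu=\lambda$, gives $T\ln(1+\eta^2/\lambda)\le2\gamma_T$. Concavity on $[0,\kappa]$ gives $\eta^2\le c\ln(1+\eta^2/\lambda)$. Therefore $\eta^2\le2c\gamma_T/T$, which proves (3).

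Under the condition on $C_\gamma$, the bracket in (4) is at least $\beta_{T_0+T}$, and $2c\gamma_T\le C_\gamma d\ln T$. So (4) makes the right side of (3) at most $\zeta$. ∎

## B Proof of Proposition 5.1

All three examples have $m=1$, $a_0=0$ and exact measurements, so $R=0$ and $\beta_t=B$. The functions are Lipschitz. Using the optimal weights in (1), Cauchy–Schwarz gives

$$
|g(x)-\mu_{t-1}(x)|=\Big|\Big\langle g,\ k_x-\sum_sw_sk_{a_s}\Big\rangle\Big|\le\|g\|\,\sigma_{t-1}(x). \tag{5}
$$

In each example $\|g\|\le1\le B$, so $E$ holds surely and the hypotheses of the source are met.

**(a) Dimensions one and two.** Let $\mathcal A=[0,1]^d$, with all $\alpha_J$, $s_j$ and $\ell_j$ equal to one. Take

$$
g(x)=e^{-x_1^2/2},\qquad h=3/4,\qquad B=2,\qquad\lambda=1/400.
$$

We have $\|g\|\le1$ because $g=z_1(\cdot,0)$ and $k-z_1$ is positive semidefinite. By (5) and the monotonicity of the variance, both conventions satisfy

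$$
g-3\sigma_{t-1}\le l_t\le g-\sigma_{t-1}.
$$

Also $\sigma_{t-1}(0)\le\sqrt\lambda=1/20$ by (1), so $0\in\mathcal S_t$ for all $t$.

For $\epsilon<1/8$, choose $\theta\in(0,1)$ with $e^{-\theta^2/2}=h+2\epsilon$. Let $Z=\{x\in\mathcal A:x_1\le\theta\}$ and $F=\{x\in\mathcal A:x_1=\theta\}$. Lemma A.2 shows that $\tau$ is finite. The proof of (iii), which holds in every dimension, gives $Z\subseteq\mathcal S_\tau$. It therefore suffices to show that, for small $\epsilon$, no $t\le t^*$ has $Z\subseteq\mathcal S_t$.

If $Z\subseteq\mathcal S_t$, then $\sigma_{t-1}\le2\epsilon$ on $F$. For $\psi\in\mathcal H$, write $\psi(x)=\langle\psi,k_x-\sum_sw_sk_{a_s}\rangle+\sum_sw_s\psi(a_s)$. Cauchy–Schwarz and (1) give

$$
\psi(x)^2\le\sigma_{t-1}^2(x)\Big(\|\psi\|^2+\lambda^{-1}\sum_{s<t}\psi(a_s)^2\Big).
$$

Suppose that $\psi_1,\dots,\psi_r\in\mathcal H$ are independent of $\epsilon$, that $\sum_j\psi_j^2\le2$ on $\mathcal A$, and that each $\psi_j$ is at least $1$ somewhere on $F$. Apply the last inequality at those points and sum. Since $t\le t^*\le1+C(2\sqrt d/\epsilon)^d$,

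$$
r\le4\epsilon^2\Big(\sum_j\|\psi_j\|^2+\frac2\lambda+\frac{2C}{\lambda}\Big(\frac{2\sqrt d}{\epsilon}\Big)^d\Big). \tag{6}
$$

For $d=1$, take $r=1$ and $\psi_1=g/h$. The right side of (6) tends to $0$ as $\epsilon\to0$, a contradiction.

For $d=2$, the right side tends to $64C/\lambda$, so fix $r>64C/\lambda$. Take $r$ continuous bumps in $x_2$, each of height $6/5$, with disjoint supports. By Weierstrass's theorem, they are uniform limits of functions $e^{-x_2^2/2}P(x_2)$ with $P$ a polynomial. These functions lie in $\mathcal H$, being finite combinations of the features in Lemma A.1. Sufficiently close approximations serve as $\psi_1,\dots,\psi_r$ and contradict (6) for small $\epsilon$.

**(b) Current bounds.** Let $\mathcal A=[0,L]$, $k(x,y)=e^{-(x-y)^2/2}$, $\lambda=0$ and $B=1$. With $\rho=e^{-L^2/2}$, take

$$
g=\rho k_0-k_L,\qquad h=-\sqrt{1-\rho^2}.
$$

Then $\|g\|^2=1-\rho^2$ and $g(0)=0$, so $l_1(x)=-\sqrt{1-e^{-x^2}}$. Hence $\mathcal S_1=\mathcal A$, $\mathcal B_1=\{L\}$ and $a_1=L$. For $\epsilon\ge\max(2,C)$ we have $\tau=t^*=1$ and $\mathcal R_\epsilon=\mathcal A$.

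Since $g$ lies in the span of $k_0$ and $k_L$, we have $\mu_1=g$. As $L\to\infty$,

$$
l_2(L-1)\longrightarrow-e^{-1/2}-\sqrt{1-e^{-1}}<-1.
$$

Because $h>-1$, it follows that $L-1\in\mathcal R_\epsilon\setminus\mathcal S_2$ for large $L$.

**(c) The last round.** In any dimension, let $\mathcal A=\{0,b\}$ with $b=(1,\dots,1)$, and take $g=0$ and $B=1$. Both conventions give $l_t=-\sigma_{t-1}$. After $t$ measurements at $0$, the variance at $b$ is

$$
V_t=\kappa-\frac{k(0,b)^2}{\kappa+\lambda/t}.
$$

This decreases strictly to $V_\infty=\kappa-k(0,b)^2/\kappa>0$. Choose $0<\lambda<V_\infty$, then $\epsilon<2\sqrt{V_\infty}$, and finally $h=-\sqrt{V_{t^*}}$.

Since $\sigma_{t-1}^2(0)\le\lambda$, we have $\mathcal S_t=\{0\}$ for $t<t^*$, so all these rounds query $0$. At round $t^*$, the point $b$ lies in $\mathcal B_{t^*}$ and has width $2\sqrt{V_{t^*}}>\epsilon$. ∎
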